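# Regression Residuals and Staggered Break-Points in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a common break in panel means can be freed from bandwidths by regressing the cross-sectional mean of the squared CUSUM processes on a parabola. We determine what this regression removes, and what its residuals retain, when every panel has its own break date. Up to scale, exactly one profile of breaks is removed completely, whatever the regression weights. The accuracy with which $K$ dates can imitate this profile is found exactly for every $K$. Unless the breaks crowd the ends of the sample, the residuals can be inverted to estimate the size-weighted distribution of the dates, even if no single break is detectable. The estimator allows unknown serial dependence. For weak breaks it attains the minimax rate, has a Chernoff limit, and comes with confidence intervals. In Gaussian panels with weak breaks of equal size, the response vector of the regression determines the likelihood ratios of the complete data to first order. The risk bounds are extended to panels with common factors.

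## 1 Introduction

Suppose that $N$ panels are observed at $T$ time points, and that the mean of each changes at most once:

$$
Y_{i,t}=\mu_i+\delta_i\,\mathbb I(t>t_i)+e_{i,t},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}
$$

The sizes $\delta_i$ may be zero or of either sign. The dates $t_i=T\vartheta_i\in\{1,\dots,T-1\}$ need not coincide.

Put $s_k=k/T$, $m(s)=s(1-s)$ and $g(s,t)=(s\wedge t)(1-s\vee t)$. Let $Z_i(s_k)=T^{-1/2}\sum_{t\le k}(Y_{i,t}-\bar Y_i)$ be the CUSUM process of panel $i$. Let $\mathbf z$ and $\mathbf m$ be the $(T-1)$-vectors with entries $z_k=N^{-1}\sum_iZ_i^2(s_k)$ and $m_k=m(s_k)$. Without breaks, $\mathbf z$ is close to $\bar\sigma^2\mathbf m$, where $\bar\sigma^2$ is the average of the long-run variances $\sigma_i^2$ of the errors. Pretorius and Roodt (2025) therefore regress $\mathbf z$ on $\mathbf m$, with a nonzero diagonal matrix $\mathbf W$ of nonnegative weights $\mathbf w$. Their tests use the residuals $\hat{\mathbf V}(\mathbf w)=\mathbf V(\hat\sigma^2(\mathbf w))$, where

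$$
\mathbf V(\sigma^2)=\sqrt N(\mathbf z-\sigma^2\mathbf m),\qquad
\hat\sigma^2(\mathbf w)=\frac{\mathbf m^\top\mathbf W\mathbf z}{\mathbf m^\top\mathbf W\mathbf m}. \tag{2}
$$

Define

$$
\nu_k=\frac{T}{\sqrt N}\sum_{i:\,t_i=k}\delta_i^2,\qquad \Delta=\sum_k\nu_k=\frac T{\sqrt N}\sum_{i=1}^N\delta_i^2. \tag{3}
$$

For a common date and suitable weights, they show that the largest absolute residual diverges if $\sqrt N/T\to0$ and $\Delta\to\infty$.

We ask what becomes of the residuals when the dates differ. Can the fitted parabola absorb the breaks? When it does not, can the dates be read from what is left?

Both answers come from the matrix $\mathbf C$ with entries $g^2(s_k,s_l)$. In the work just cited it describes the covariance of $\mathbf z$. It is also a design matrix, because the breaks add the drift $\mathbf C\boldsymbol\nu$ to $\mathbf V(\bar\sigma^2)$. The vector $\mathbf C^{-1}\mathbf m$ turns out to be positive, so the parabola is itself a possible drift. Moreover, $\mathbf C^{-1}$ is a second-order difference operator. Applying it and summing once gives a monotone function observed in approximately white noise, which can be estimated by isotonic regression. In this way the condition $\Delta\to\infty$ for detecting one common break also suffices for estimating a whole distribution of dates.

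Cross-sectional sums of squared CUSUMs were studied by Horváth and Hušková (2012). Horváth et al. (2022) center them by the special case of (2) with one nonzero weight. Estimation of a common date is treated by Bai (2010) and Horváth et al. (2017). Tests of the common-date assumption are given by Jiang and Kurozumi (2021) and Manner and Otto (2026).

The closest work on distributions of dates is that of Joseph and Wolfson (1993) and Carrasco and Peltier (2024). The former prove consistency of maximum likelihood when the paths share their distributions before and after the change. The latter date each series by least squares and then deconvolve. Okui and Wang (2021) and Li et al. (2024) recover groups of panels with common dates, under conditions that allow individual panels to be classified. Our results cover $T\delta_i^2\to0$, where a single panel cannot be distinguished from one without a break. They require neither a common direction of change nor a model for the serial dependence. We know of no earlier rates or limit laws for the distribution of dates in this setting.

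The paper proceeds as follows. Section 2 describes the breaks that the regression removes and then develops the estimator. Section 3 compares $\mathbf z$ with the complete data, Section 4 adds common factors, and Section 5 concludes.

## 2 Theoretical results

The proofs are collected in the Appendix. All parameters may depend on $N$ and $T$, except for the constants $c_0<\infty$ and $r>2$ in the following assumptions. Write $\gamma_i(j)=\operatorname{Cov}(e_{i,0},e_{i,j})$.

**(A1)** The sequences $\{e_{i,t}\}_t$ are independent across $i$, strictly stationary and centered. For all $i$ and $n$,
$$
\operatorname E\Big|\sum_{t=1}^ne_{i,t}\Big|^{2r}\le c_0n^r,\qquad \sum_{j\ge1}j|\gamma_i(j)|\le c_0 .
$$

**(A2)** For all $i$, $\sum_{j,k,l\in\mathbb Z}|\operatorname{cum}(e_{i,0},e_{i,j},e_{i,k},e_{i,l})|\le c_0$. Moreover, $N^{-1}\sum_i\sigma_i^4\to\bar\kappa^2>0$.

The three inequalities follow from the mixing conditions of Pretorius and Roodt (2025) when their moment bound is uniform in $i$; see Yokoyama (1980) and Andrews (1991, Lemma 1). Assumption (A2) is used only in Theorem 5.

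Vectors $\mathbf x\in\mathbb R^{T-1}$ are extended by $x_0=x_T=0$. For $k=0,\dots,T-1$, put
$$
n_k=s_k(1-s_{k+1})+s_{k+1}(1-s_k)\in(0,1].
$$
That matrices such as $\mathbf C$ have tridiagonal inverses is classical (Gantmacher and Krein 2002). We need the explicit form.

**Lemma 1.** *The matrix $\mathbf C$ is invertible, and*
$$
(\mathbf C^{-1}\mathbf x)_k=T\frac{x_k-x_{k-1}}{n_{k-1}}-T\frac{x_{k+1}-x_k}{n_k}+\frac{4x_k}{Tn_{k-1}n_k}. \tag{4}
$$
*In particular, $(\mathbf C^{-1}\mathbf m)_k=2/(Tn_{k-1}n_k)>0$.*

### 2.1 Behavior of the tests under staggered breaks

By the drift of $\hat{\mathbf V}(\mathbf w)$ we mean the residual of $\mathbf C\boldsymbol\nu$ in the weighted regression on $\mathbf m$. Let $\hat{\mathbf V}^0(\mathbf w)$ be the vector of residuals computed from the same errors with all $\delta_i=0$.

**Theorem 1.** *For every choice of weights, the drift of $\hat{\mathbf V}(\mathbf w)$ vanishes if and only if, for some $\lambda\ge0$,*
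$$
\nu_k=\frac{2\lambda}{Tn_{k-1}n_k},\qquad k=1,\dots,T-1. \tag{5}
$$
*If (5) and (A1) hold, then*
$$
\operatorname E\max_k\big|\hat V_k(\mathbf w)-\hat V^0_k(\mathbf w)\big|\le c\,(\lambda/\sqrt N)^{1/2},
$$
*where $c$ depends only on $c_0$ and $r$.*

The profile (5) can be realized whenever $N\ge T-1$. Away from the ends it is approximately proportional to $m^{-2}(s_k)$. If $\lambda\to\infty$ and $\lambda=o(\sqrt N)$, the test process has the same weak limit as under no change, although $\Delta\ge\lambda\to\infty$. The drift $\lambda\mathbf m$ of $\mathbf V(\bar\sigma^2)$ diverges, so the loss is caused entirely by the regression.

Profile (5) uses every date. To see how much can be hidden with fewer, let $\mathcal S_K$ be the set of functions $\sum_{j=1}^K\alpha_jg^2(\cdot,u_j)$ with $\alpha_j\ge0$ and $u_j\in(0,1)$.

**Theorem 2.** *For every $K\ge1$, the distance $d_K=\min_{S\in\mathcal S_K}\|S-m\|_\infty$ is the unique root in $(0,1/4)$ of*
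$$
K\arctan\sqrt{\frac{4d}{1-2d}}+2\arcsin\sqrt{2d}=\frac\pi2. \tag{6}
$$
*In particular, $K^2d_K\to\pi^2/16$.*

Relative to the height $1/4$ of the parabola, the distances for $K=1,2,5,10$ are $0.414$, $0.212$, $0.060$ and $0.019$.

The theorem gives the worst-case loss of drift, apart from the rounding of dates to the grid. For $S\in\mathcal S_K$ and $\lambda\ge0$, the norm $\|S-\lambda m\|_\infty$ is at least $\lambda d_K$ and at least $\|S\|_\infty-\lambda/4$. Every regression therefore retains at least the fraction $4d_K/(1+4d_K)$ of the height of the drift. Conversely, the minimizer in Theorem 2 has height at least $1/4-d_K$, while its residual is at most $(1+\eta_T/4)d_K$. Here $\eta_T=\mathbf m^\top\mathbf w/\mathbf m^\top\mathbf W\mathbf m$. For ordinary least squares and for the test of Horváth et al. (2022), $\eta_T$ is bounded, so the worst retained fraction is of exact order $K^{-2}$.

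### 2.2 Estimation of the distribution of the dates

Fix $\omega=m^2\varphi$, where $\varphi$ is positive and twice continuously differentiable on $[0,1]$. Assuming that some $\delta_i\ne0$, our target is

$$
F(s)=\frac{\sum_i\delta_i^2\,\omega(\vartheta_i)\,\mathbb I(\vartheta_i\le s)}{\sum_i\delta_i^2\,\omega(\vartheta_i)},\qquad s\in\mathbb R. \tag{7}
$$

The choice $\varphi=1$ weights each panel by the height of its own drift. If the dates are known to lie in a fixed compact subinterval of $(0,1)$, one may take $\omega=1$ there. If, in addition, the nonzero $|\delta_i|$ are equal, $F$ is the ordinary empirical distribution of the dates of the panels that change.

Write $\omega_k=\omega(s_k)$, $H_k=\sum_{l\le k}\omega_l\nu_l$ and $\Delta_\omega=H_{T-1}$, so that $F(s_k)=H_k/\Delta_\omega$. By Theorem 1, some restriction is needed to separate $\bar\sigma^2\mathbf m$ from the drift. We use the fact that the drift of a panel is a multiple of $s^2$ before its break. Choose an integer $k_0$ with $\sqrt N\le k_0\le T/2$, for instance $k_0=\lceil\sqrt N\rceil$, and put $\tau=k_0/T$. The estimator is computed in three steps.

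1. Fit $\sigma^2m(s)+\alpha s^2$ to $\mathbf z$ at $\tau$ and $2\tau$. This gives
$$
\tilde\sigma^2=\frac{4z_{k_0}-z_{2k_0}}{2\tau}. \tag{8}
$$
2. Using (4), compute
$$
\tilde H_k=\sum_{l=1}^k\omega_l\big(\mathbf C^{-1}\mathbf V(\tilde\sigma^2)\big)_l,\quad k=0,\dots,T-1,\qquad \tilde\Delta=\tilde H_{T-1}. \tag{9}
$$
3. Let $(\hat H_k)$ be the nondecreasing least squares fit to $(\tilde H_k)$. For $s\in[0,1)$, let $\hat F(s)$ be $\hat H_{\lfloor Ts\rfloor}/\tilde\Delta$ truncated to $[0,1]$, or zero if $\tilde\Delta\le0$. Set $\hat F(1)=1$.

Given $\mathbf z$, these steps take $O(T)$ operations. Their accuracy depends on

$$
\varepsilon=\frac{(1+\Delta/\sqrt N)^{1/2}}{\Delta_\omega},\qquad
\varepsilon_0=\frac{\tau}{\Delta_\omega}\sum_{k<2k_0}\nu_k. \tag{10}
$$

The second quantity is zero if no break precedes $2\tau$.

**Theorem 3.** *Suppose that (A1) holds. There is a constant $c$, depending only on $c_0$, $r$ and $\omega$, such that for all sizes and dates, all $s\in[0,1)$ and all $h\in(0,1]$,*
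$$
\operatorname E\operatorname{dist}\big(\hat F(s),[F(s-h),F(s+h)]\big)\le c\,(\varepsilon h^{-1/2}+\varepsilon_0). \tag{11}
$$
*If $K$ denotes the number of distinct break dates, then*
$$
\operatorname E\int_0^1|\hat F-F|\,ds\le c\,\big(\min\{\varepsilon^{2/3},\varepsilon\sqrt K\}+\varepsilon_0\big). \tag{12}
$$

The loss in (12) is the Wasserstein distance, and the estimator does not use $K$. Suppose that $\Delta_\omega/\Delta$ stays away from zero, so that the breaks do not escape to the ends of the sample. With $k_0=\lceil\sqrt N\rceil$, the estimator is then consistent whenever $\sqrt N/T\to0$ and $\Delta\to\infty$.

**Remark 1.** Suppose that $F$ jumps at $\vartheta$, and that $q$ lies between $F(\vartheta-)$ and $F(\vartheta)$ and stays away from both. If $\varepsilon_0\to0$, then (11) and Markov's inequality show that the $q$-quantile of $\hat F$ equals $\vartheta+O_{\mathrm P}(\varepsilon^2)$. A date carrying a fixed share of the weight is thus located at this rate, however the other dates are spread.

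For weak breaks, no use of the complete data improves the rate in (12).

**Theorem 4.** *Let the errors be independent $\mathrm N(0,1)$ variables, and let $\omega=1$ on $[1/4,3/4]$. Suppose that $N,T\ge64$, $2\le K\le T$ and $0<\Delta\le\sqrt N$. Consider all models (1) with $T\delta_i^2=\Delta/\sqrt N$ for every $i$, and with at most $K$ distinct $\vartheta_i$, all in $[1/4,3/4]$. Over these models, every estimator $\check F$ satisfies*
$$
\sup\operatorname E\int_0^1|\check F-F|\,ds\ge c\min\{1,\ \Delta^{-2/3},\ \sqrt K/\Delta\},
$$
*where $c>0$ is an absolute constant.*

On this class $\varepsilon\le\sqrt2/\Delta$, and $\varepsilon_0=0$ if $\tau\le1/8$. The two bounds then agree for all $K$ simultaneously. In particular, the condition $\Delta\to\infty$ is necessary for uniform consistency.

### 2.3 Limit distribution and confidence intervals

Fix $\vartheta\in(0,1)$ and put $h=\Delta_\omega^{-2/3}$. As $\min(N,T)\to\infty$, we require

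$$
h\to0,\qquad Th\to\infty,\qquad \varepsilon_0=o(h),\qquad \frac1N\sum_{i=1}^N(T\delta_i^2)^2\to0. \tag{13}
$$

For example, these conditions hold if $N=T$, $k_0=\lceil\sqrt N\rceil$, $T\delta_i^2=N^{-1/4}$, and the dates lie in $[1/4,3/4]$.

Let $v=\bar\kappa\,\omega(\vartheta)/\sqrt{m(\vartheta)}$. Define $\hat v$ by replacing $\bar\kappa^2$ with the ordinary least squares estimator of Pretorius and Roodt (2025),
$$
\hat\kappa^2=\frac{\sum_km_k^2\,N^{-1}\sum_iZ_i^4(s_k)}{3\sum_km_k^4}.
$$
Write $\tilde H(s)=\tilde H_{\lfloor Ts\rfloor}$ and $\hat h=\tilde\Delta^{-2/3}$. Let $q$ solve $\Phi(q)^2=1-\alpha$, where $\Phi$ is the standard normal distribution function, and set
$$
F^-=\frac1{\tilde\Delta\hat h}\int_{\vartheta-\hat h}^{\vartheta}\tilde H\,ds-q\hat v\hat h,\qquad
F^+=\frac1{\tilde\Delta\hat h}\int_{\vartheta}^{\vartheta+\hat h}\tilde H\,ds+q\hat v\hat h .
$$
Under the conditions below, these are well defined with probability tending to one. Bounding a monotone function by one-sided averages follows Dümbgen (2003).

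**Theorem 5.** *Suppose that (A1), (A2) and (13) hold.*

*(i) Without any further condition on $F$, $\liminf\operatorname P(F^-\le F(\vartheta)\le F^+)\ge1-\alpha$.*

*(ii) If, for some $f>0$,*
$$
h^{-1}\{F(\vartheta+hu)-F(\vartheta)\}\to fu\qquad\text{for every }u\in\mathbb R, \tag{14}
$$
*then $F^+-F^-=O_{\mathrm P}(h)$ and*
$$
\Delta_\omega^{2/3}\big(\hat F(\vartheta)-F(\vartheta)\big)\xrightarrow{\ d\ }(4v^2f)^{1/3}\,\operatorname*{arg\,min}_{u\in\mathbb R}\{W(u)+u^2\},
$$
*where $W$ is a two-sided standard Wiener process.*

The minimizer has the distribution of Chernoff (1964). The serial dependence enters the limit only through $\bar\kappa$.

## 3 Information in the response vector

Theorem 4 shows that reducing the $NT$ observations to $\mathbf z$ costs nothing in rate. We now compare likelihood ratios.

Let the errors be independent $\mathrm N(0,1)$ variables, and let $\delta_i=\pm\sqrt{a/T}$ with fair random signs, so that $\Delta=a\sqrt N$. Draw the dates from a probability vector $\mathbf p$ on $\{1,\dots,T-1\}$. All signs, dates and errors are independent. Denote by $Q_{\mathbf p}$ the law of the centered observations $(Y_{i,t}-\bar Y_i)_{i,t}$.

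**Theorem 6.** *Let $N\to\infty$ and $a\to0$, with $T\ge2$ arbitrary. Suppose that*
$$
I=\tfrac12\Delta^2(\mathbf p'-\mathbf p)^\top\mathbf C(\mathbf p'-\mathbf p)
$$
*stays bounded. Then, under $Q_{\mathbf p}$,*
$$
\log\frac{dQ_{\mathbf p'}}{dQ_{\mathbf p}}=\frac\Delta2(\mathbf p'-\mathbf p)^\top\big(\mathbf V(1)-\Delta\mathbf C\mathbf p\big)-\frac I2+o_{\mathrm P}(1). \tag{15}
$$
*If $I\to I_0$, the first term on the right converges in distribution to $\mathrm N(0,I_0)$.*

Apart from the remainder, (15) is the log-likelihood ratio in the linear model $\mathbf V(1)\sim\mathrm N(\Delta\mathbf C\mathbf p,2\mathbf C)$. By the Neyman–Pearson lemma, a linear function of $\mathbf z$ is therefore asymptotically most powerful for testing $\mathbf p$ against $\mathbf p'$, among all tests based on the centered data. The two distributions may differ globally or only on a shrinking interval.

## 4 Dependent panels

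Now add $\boldsymbol\lambda_i^\top\mathbf f_t$ to the right-hand side of (1), with nonrandom loadings, and put $\bar\lambda=N^{-1/2}\sum_i\|\boldsymbol\lambda_i\|^2$.

**(A3)** The factors $\mathbf f_t$ have fixed dimension, are strictly stationary, and satisfy $\operatorname E\|\sum_{t=1}^n\mathbf f_t\|^{2r}\le c_0n^r$ for all $n$.

**Theorem 7.** *Under (A1) and (A3), the bounds (11) and (12) hold for the same estimator with*
$$
\varepsilon=\frac{\{(1+\bar\lambda)^2+\Delta(\bar\lambda+N^{-1/2})\}^{1/2}}{\Delta_\omega}.
$$
*The constant may also depend on the number of factors.*

In the consistency statement after Theorem 3, it thus suffices to replace $\Delta\to\infty$ by $\Delta/(1+\bar\lambda)\to\infty$. The factors need not be estimated.

## 5 Conclusion

The regression of the mean squared CUSUM on a parabola confounds the long-run variance with exactly one profile of staggered breaks, and $K$ dates can imitate that profile to order $K^{-2}$. When the breaks do not crowd the ends of the sample, the residuals yield an estimate of the distribution of the dates, with a limit law and confidence intervals.

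The target weights each date by the squared size of its break; the unweighted distribution for unequal sizes is not treated. Optimality has been proved only for $\Delta\le\sqrt N$. For much larger breaks, dating the panels individually may be preferable. We have not examined the finite-sample coverage of the intervals by simulation.

## Appendix

We write $x\lesssim y$ if $x\le cy$ for a constant depending only on $c_0$, $r$ and, where it is involved, $\omega$. The symbol $\|\cdot\|_r$ denotes the $L^r$ norm. For a function such as $\beta$ on $[0,1]$, $\beta_k$ means $\beta(s_k)$.

Let $\bar Z_i$ be the CUSUM process of the errors. Since $Z_i(s_k)=\bar Z_i(s_k)-\sqrt T\delta_ig(s_k,\vartheta_i)$,

$$
\mathbf V(\bar\sigma^2)=\mathbf S+\mathbf b+\boldsymbol\xi+\boldsymbol\zeta, \tag{16}
$$

where $\mathbf S=\mathbf C\boldsymbol\nu$ and
$$
\begin{aligned}
b_k&=N^{-1/2}\sum_i\{\operatorname E\bar Z_i^2(s_k)-\sigma_i^2m_k\},\\
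\xi_k&=N^{-1/2}\sum_i\{\bar Z_i^2(s_k)-\operatorname E\bar Z_i^2(s_k)\},\\
\zeta_k&=-2N^{-1/2}\sum_i\sqrt T\delta_i\,g(s_k,\vartheta_i)\bar Z_i(s_k).
\end{aligned}
$$
Note that $S_k\le\Delta m_k^2$, because $g(s,\vartheta)\le m(s)$.

**Proof of Lemma 1.** For any sequence $x_0,\dots,x_T$, let $(\mathcal Lx)_k$ be the right-hand side of (4). We have

$$
n_k=m_k+m_{k+1}+T^{-2}=2m_k+\frac{1-2s_k}T=2m_{k+1}-\frac{1-2s_{k+1}}T. \tag{17}
$$

Hence $(s_k+s_{k+1})n_{k-1}-(s_{k-1}+s_k)n_k=4s_k^2/T$, which says that $\mathcal L$ annihilates $(s_k^2)$. By symmetry it also annihilates $((1-s_k)^2)$.

The $l$th column of $\mathbf C$ equals $s_k^2(1-s_l)^2$ for $k\le l$ and $s_l^2(1-s_k)^2$ for $k\ge l$. Its image under $\mathcal L$ therefore vanishes at $k\ne l$. At $k=l$ it equals
$$
T\{s_{l+1}^2(1-s_l)^2-s_l^2(1-s_{l+1})^2\}/n_l=1 .
$$
This proves (4). Finally, $2m(s)=1-s^2-(1-s)^2$ gives $\mathcal Lm=\frac12\mathcal L1$. ∎

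Define $(\mathcal H\mathbf x)_k=\sum_{l=1}^k\omega_l(\mathbf C^{-1}\mathbf x)_l$ and $\beta=m\varphi/2$.

**Lemma 2.** *There are numbers $\rho_{kl}$ with $\max_k\sum_l|\rho_{kl}|\lesssim1$ such that, for $0\le k<T$,*
$$
(\mathcal H\mathbf x)_k=-T(\beta_{k+1}x_{k+1}-\beta_kx_k)+\sum_l\rho_{kl}x_l. \tag{18}
$$
*In particular,*
$$
|(\mathcal H\mathbf x)_k|\lesssim Tm_k|x_{k+1}-x_k|+\max_l|x_l|. \tag{19}
$$

*Proof.* For any two sequences, (4) gives
$$
y_l(\mathcal Lx)_l-x_l(\mathcal Ly)_l=U_{l-1}-U_l,\qquad U_l=T(y_lx_{l+1}-y_{l+1}x_l)/n_l .
$$
Taking $y=\omega$ and summing, we obtain
$$
(\mathcal H\mathbf x)_k=\sum_{l=1}^kx_l(\mathcal L\omega)_l-T\frac{\omega_k}{n_k}x_{k+1}+T\frac{\omega_{k+1}}{n_k}x_k .
$$
For $j\in\{k,k+1\}$, (17) gives $n_k\ge m_j$ and $|n_k-2m_j|\le1/T$. Since $\omega=2m\beta$, it follows that $|\omega_j/n_k-\beta_j|\lesssim1/T$. As $\beta$ is Lipschitz, it remains to show that $|(\mathcal L\omega)_l|\lesssim1/T$.

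By symmetry, let $s=s_l\le1/2$. Write $\omega(t)=t^2\psi(t)$ with $\psi\in C^2[0,1]$. The first identity of this proof, applied to $y=(s_k^2)$ and $x=\omega$, gives
$$
(\mathcal L\omega)_l=\chi(-1/T)\,T(\psi_l-\psi_{l-1})-\chi(1/T)\,T(\psi_{l+1}-\psi_l),
$$
where $\chi(u)=(s+u)^2/\{2m(s)+(1-2s)u\}$. For $|u|\le s$ the denominator is at least $s$, so $|\chi|\le2$ and $|\chi'|\le8$. The two difference quotients of $\psi$ are bounded and differ by $O(1/T)$. This proves (18), and (19) follows. ∎

**Lemma 3.** *Under (A1),*

*(a) $|b_k|+Tm_k|b_{k+1}-b_k|\lesssim\sqrt N/T$;*

*(b) $\|\xi_k\|_r\lesssim m_k$ and $\|\xi_l-\xi_k\|_r^2\lesssim|s_l-s_k|$;*

*(c) $\|\zeta_k\|_r^2\lesssim N^{-1/2}S_km_k$ and $\|\zeta_l-\zeta_k\|_r^2\lesssim N^{-1/2}|s_l-s_k|\max_jS_j$.*

*Proof.* The variance of $k$ consecutive errors in panel $i$, summed, is $k\sigma_i^2-u(k)$, where $u(k)=2\sum_{j\ge1}(j\wedge k)\gamma_i(j)$. Here $|u(k)|\le2c_0$ and $|u(k+1)-u(k)|\le2c_0/(k+1)$. Apply the identity
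$$
\{(1-s)x-sy\}^2=(1-s)x^2+sy^2-m(s)(x+y)^2
$$
to the sums of the errors up to and after time $k$. This gives
$$
T\{\operatorname E\bar Z_i^2(s_k)-\sigma_i^2m_k\}=m_ku(T)-(1-s_k)u(k)-s_ku(T-k).
$$
Since $Tm_k\le\min(k,T-k)$, part (a) follows.

By (A1), $\|\bar Z_i(s_k)\|_{2r}^2\lesssim m_k$ and $\|\bar Z_i(s_l)-\bar Z_i(s_k)\|_{2r}^2\lesssim|s_l-s_k|$. For independent centered variables, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum_iX_i\|_r^2\lesssim\sum_i\|X_i\|_r^2$. Together with Hölder's inequality, this proves (b) and the first bound in (c).

If $m_k\le|s_l-s_k|$, then $m_l\le2|s_l-s_k|$, and the second bound in (c) follows from the first. Otherwise, note that $g(s_l,\vartheta)/g(s_k,\vartheta)$ lies between $s_l/s_k$ and $(1-s_l)/(1-s_k)$. Thus
$$
|g(s_l,\vartheta)-g(s_k,\vartheta)|\le g(s_k,\vartheta)|s_l-s_k|/m_k,
$$
and therefore
$$
\sqrt N\|\zeta_l-\zeta_k\|_r^2\lesssim S_l|s_l-s_k|+S_k|s_l-s_k|^2/m_k\le(S_l+S_k)|s_l-s_k|. \qquad ∎
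$$

We also use the following case of Móricz (1976, Theorem 1). Let $r>2$, and suppose that, for every $n$, each sum of $n$ consecutive terms of $X_1,X_2,\dots$ has $L^r$ norm at most $B\sqrt n$. Then
$$
\Big\|\max_{j\le n}|X_1+\dots+X_j|\Big\|_r\lesssim B\sqrt n .
$$
Summing over dyadic ranges of $n$ gives

$$
\Big\|\max_{n\ge j}\frac{|X_1+\dots+X_n|}{n}\Big\|_r\lesssim\frac B{\sqrt j}. \tag{20}
$$

**Proof of Theorem 1.** The residual of $\mathbf C\boldsymbol\nu$ vanishes exactly when $\mathbf C\boldsymbol\nu=\lambda\mathbf m$ for some $\lambda$. By Lemma 1 this is (5).

In that case (16) shows that $\hat{\mathbf V}(\mathbf w)-\hat{\mathbf V}^0(\mathbf w)$ is the residual of $\boldsymbol\zeta$. Lemma 3(c) and the maximal inequality bound both $\|\zeta_k/m_k\|_r$ and $\|\max_k|\zeta_k|\|_r$ by a multiple of $(\lambda/\sqrt N)^{1/2}$. The fitted slope is a convex combination of the $\zeta_k/m_k$, so it obeys the same bound for all weights. ∎

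**Proof of Theorem 2.** We have $g^2(s,u)=\min\{u^2(1-s)^2,(1-u)^2s^2\}$. Ordering the dates shows that each $S\in\mathcal S_K$ has the form
$$
S=\min_{0\le j\le K}q_j,\qquad q_j(s)=A_j(1-s)^2+B_js^2,\quad A_j,B_j\ge0,\quad A_0=B_K=0 .
$$
Conversely, divide such a minimum by $(1-s)^2$. The result is a concave piecewise linear function of $y=s^2/(1-s)^2$. It vanishes at zero, is eventually constant, and has at most $K$ kinks. It is therefore a nonnegative combination of at most $K$ functions $\min(y,y_j)$, so the minimum belongs to $\mathcal S_K$.

Fix $d\in(0,1/4)$ and put $\varrho=\sqrt{4d/(1-2d)}$. For $x\in(0,1)$ define
$$
p_x(s)=m(s)-d+\frac{(1-2d)(s-x)^2}{2m(x)}
=\frac{x-2d}{2(1-x)}(1-s)^2+\frac{1-x-2d}{2x}s^2 .
$$
Then $p_x\ge m-d$, and $p_x\le m+d$ exactly on the interval $I_x=\{s:|s-x|\le\varrho\sqrt{m(x)}\}$. Write $x=\sin^2\phi$ and $x'=\sin^2\phi'$ with $0<\phi\le\phi'<\pi/2$. Since
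$$
x'-x=\sin(\phi+\phi')\sin(\phi'-\phi),\qquad \sqrt{m(x)}+\sqrt{m(x')}=\sin(\phi+\phi')\cos(\phi'-\phi),
$$
the intervals $I_x$ and $I_{x'}$ meet if and only if $\phi'-\phi\le\arctan\varrho$.

Suppose that $\|S-m\|_\infty\le d$. Choose $x_j\in[2d,1)$ with $(x_j-2d)/\{2(1-x_j)\}=A_j$. The difference $q_j-p_{x_j}$ is a multiple of $s^2$. It is nonnegative at $s=x_j$, because $q_j\ge S\ge m-d$. Hence $q_j\ge p_{x_j}$ everywhere. It follows that $x_0=2d$, that $x_K\ge1-2d$, and that the closed intervals $I_{x_j}$ cover $[0,1]$. By connectedness, $I_{x_0}$ is joined to $I_{x_K}$ by a chain of at most $K$ intersections. Therefore
$$
K\arctan\varrho\ge\pi/2-2\arcsin\sqrt{2d}.
$$

Conversely, suppose that this inequality holds. Take $x_0=2d<\dots<x_K=1-2d$ with equally spaced angles. Consecutive intervals meet, $0\in I_{x_0}$ and $1\in I_{x_K}$. Thus $S=\min_jp_{x_j}$ belongs to $\mathcal S_K$ and satisfies $\|S-m\|_\infty\le d$.

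The left-hand side of (6) increases continuously from $0$ to a value above $\pi/2$ on $(0,1/4)$, which proves the first claim. Expanding it at $d=0$ proves the second. ∎

**Proof of Theorem 3.** Put $\mathbf x=\boldsymbol\xi+\boldsymbol\zeta$ and $B=\Delta_\omega\varepsilon\ge1$. By Lemma 3,

$$
\|x_k\|_r\lesssim Bm_k,\qquad\|x_l-x_k\|_r\lesssim B|s_l-s_k|^{1/2}. \tag{21}
$$

Hence also $\|\max_k|x_k|\|_r\lesssim B$. Since $4m(\tau)-m(2\tau)=2\tau$,
$$
D:=\sqrt N(\tilde\sigma^2-\bar\sigma^2)=\frac{4V_{k_0}(\bar\sigma^2)-V_{2k_0}(\bar\sigma^2)}{2\tau}.
$$
The difference $4g^2(\tau,\vartheta)-g^2(2\tau,\vartheta)$ vanishes for $\vartheta\ge2\tau$, and its absolute value never exceeds $4\tau^2$. Using (16), (21), Lemma 3(a) and $T\tau\ge\sqrt N$, we get $\|D\|_r\lesssim B+\Delta_\omega\varepsilon_0$.

Now $\tilde H_k-H_k=(\mathcal H(\mathbf x+\mathbf b-D\mathbf m))_k$. Apply (18) to $\mathbf x$, and (19) to $\mathbf b$ and $\mathbf m$. This yields

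$$
\begin{gathered}
\tilde H_k-H_k=X_k+R_k,\qquad X_k=-T(\beta_{k+1}x_{k+1}-\beta_kx_k),\\
\big\|\max_k|R_k|\big\|_r\lesssim\Delta_\omega(\varepsilon+\varepsilon_0).
\end{gathered} \tag{22}
$$

Since $T\beta_{T-1}\lesssim1$, the case $k=T-1$ gives

$$
\|\tilde\Delta-\Delta_\omega\|_r\lesssim\Delta_\omega(\varepsilon+\varepsilon_0). \tag{23}
$$

We bound the isotonic fit through its max–min formula, as in Zhang (2002):
$$
\hat H_k=\max_{k_1\le k}\ \min_{k_2\ge k}\ \frac1{k_2-k_1+1}\sum_{l=k_1}^{k_2}\tilde H_l .
$$
Sums of $n$ consecutive $X_k$ telescope, and by (21) their norms are $\lesssim B\sqrt{Tn}$. Fix $k_2=k+j-1$ for an upper bound on $\hat H_k$, and $k_1=k-j+1$ for a lower bound. The monotonicity of $(H_k)$, together with (20) and (22), gives

$$
\|(\hat H_k-H_{k+j-1})_+\|_r,\ \ \|(H_{k-j+1}-\hat H_k)_+\|_r\ \lesssim\ \Delta_\omega\big(\varepsilon\sqrt{T/j}+\varepsilon_0\big), \tag{24}
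$$

each bound holding when its indices lie in $\{0,\dots,T-1\}$.

Take $k=\lfloor Ts\rfloor$ and $j=\lfloor Th\rfloor+1$. For $l=k+j-1\le T-1$ we have $F(s_l)\le F(s+h)$ and
$$
(\hat F(s)-F(s_l))_+\le2\Delta_\omega^{-1}\big\{(\hat H_k-H_l)_++|\tilde\Delta-\Delta_\omega|\big\}.
$$
This is immediate if $\tilde\Delta\ge\Delta_\omega/2$, and otherwise the right-hand side exceeds one. If $l\ge T$, then $F(s+h)=1\ge\hat F(s)$. The lower deviation is treated in the same way, using $\lfloor T(s-h)\rfloor\le k-j+1$. Thus (23) and (24) prove (11).

For (12) we may assume $\varepsilon\le1$. Since $\int_0^1\{F(s+h)-F(s-h)\}ds\le2h$, the choice $h=\varepsilon^{2/3}$ gives the first bound. For the second, let $h(s)$ be half the distance from $s$ to the nearest break date. For almost every $s$, the interval in (11) is then the single point $F(s)$. By the Cauchy–Schwarz inequality, $\int_0^1h(s)^{-1/2}ds\le4\sqrt K$. ∎

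**Proof of Theorem 4.** We use random signs, a standard device for dense alternatives (see Liu et al. 2021). Let $a=\Delta/\sqrt N\le1$. Give each $\delta_i=\pm\sqrt{a/T}$ a fair sign, and set $\mu_i=-\delta_i(1-\vartheta_i)$. With respect to the standard normal law, a panel with date $u$ has density

$$
L_u=e^{-am(u)/2}\cosh\big(\sqrt a\,Z(u)\big)\ge e^{-1/8}. \tag{25}
$$

Writing $\operatorname E_0$ for expectation under that law, we have $\operatorname E_0L_uL_{u'}=\cosh(a\,g(u,u'))$. By the mean value theorem,
$$
\operatorname E_0(L_u-L_{u'})^2\le a\sinh(a/4)\{m(u)+m(u')-2g(u,u')\}\le a\sinh(a/4)|u-u'| .
$$

Put
$$
M=\max\big\{1,\lfloor\min(K/2,\,T/64,\,\Delta^{2/3}/8)\rfloor\big\},\quad
d=\frac1T\Big\lfloor\frac T{64M}\Big\rfloor,\quad
\alpha=\min\Big\{1,\frac M{\Delta\sqrt d}\Big\}.
$$
Then $1/(128M)\le d\le1/(64M)$ and $M\le\sqrt N/8$. Since $\Delta\le\sqrt N$, we also have $\alpha\ge8M/\sqrt N$.

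Let $u_j=\lceil T/4\rceil/T+2jd$ for $0\le j<M$. For $\varsigma\in\{-1,1\}^M$, let $P_\varsigma$ be the distribution function with masses $(1+\varsigma_j\alpha)/(2M)$ at $u_j$ and $(1-\varsigma_j\alpha)/(2M)$ at $u_j+d$. Draw the dates independently from $P_\varsigma$. Every resulting model lies in the stated class.

Changing $\varsigma_j$ changes the density of one panel by $\pm(\alpha/M)(L_{u_j}-L_{u_j+d})$. The Kullback–Leibler divergence for all $N$ panels is at most $N$ times the $\chi^2$ divergence for one panel. It is therefore at most
$$
Ne^{1/8}(\alpha/M)^2a\sinh(a/4)\,d\le\frac{\Delta^2\alpha^2d}{3M^2}\le\frac13 .
$$
By Pinsker's inequality, the total variation distance is below $1/2$.

The same change moves $P_\varsigma$ by $\alpha/M$ on $[u_j,u_j+d)$ and nowhere else. Assouad's argument (Tsybakov 2009, Sect. 2.7) adds the two-point bounds over $j$. It shows that $\operatorname E\int|\check F-P_\varsigma|\ge d\alpha/4$ on average over $\varsigma$. Since $F$ is the empirical distribution function of the dates,
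$$
\operatorname E\int|F-P_\varsigma|\le Md/\sqrt N\le d\alpha/8 .
$$
The maximal risk is thus at least $d\alpha/8\ge c\min\{1/M,\sqrt M/\Delta\}$. If $\Delta\le1$, then $M=1$. Otherwise $c\min(K,\Delta^{2/3})\le M\le\Delta^{2/3}$. The claim follows in both cases. ∎

**Proof of Theorem 5.** The last condition in (13) implies $\Delta=o(\sqrt N)$, so $\varepsilon\sim h^{3/2}$. By (23), $\tilde\Delta/\Delta_\omega=1+o_{\mathrm P}(h)$. Extend $H$ and $\hat H$ to step functions in the same way as $\tilde H$.

*Step 1: the local noise.* We show that, on compact intervals,

$$
W_N(u):=h^{-1/2}\int_\vartheta^{\vartheta+hu}(\tilde H-H)\,ds\ \Longrightarrow\ vW(u). \tag{26}
$$

The terms $R_k$ in (22) contribute $O_{\mathrm P}(h^{1/2}+\varepsilon_0/h)$ uniformly. The terms $X_k$ contribute $-h^{-1/2}\{y(\vartheta+hu)-y(\vartheta)\}$, where $y$ interpolates $(\beta_kx_k)$ linearly. This process is tight by (21) and Kolmogorov's criterion, because $r>2$.

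Let $k(u)=\lfloor T(\vartheta+hu)\rfloor$, and put
$$
A_i=\bar Z_i(s_{k(0)}),\qquad J_i(u)=h^{-1/2}\{\bar Z_i(s_{k(u)})-A_i\}.
$$
For fixed $u$, rounding to the grid, replacing $\beta_k$ by $\beta(\vartheta)$ and dropping $\boldsymbol\zeta$ cause $L^2$ errors of orders $(Th)^{-1/2}$, $h^{1/2}$ and $(\Delta/\sqrt N)^{1/2}$. Also,
$$
h^{-1/2}\{\bar Z_i^2(s_{k(u)})-A_i^2\}=2A_iJ_i(u)+h^{1/2}J_i^2(u),
$$
and the centered, normalized sum of the last terms is $O_{\mathrm P}(h^{1/2})$. Hence
$$
W_N(u)=-\frac{2\beta(\vartheta)}{\sqrt N}\sum_i\{A_iJ_i(u)-\operatorname EA_iJ_i(u)\}+o_{\mathrm P}(1).
$$
The summands are independent and bounded in $L^r$, so Lyapunov's condition holds.

For finitely supported coefficient sequences, (A1) gives
$$
\Big|\operatorname{Cov}\Big(\sum_tp_te_{i,t},\sum_tq_te_{i,t}\Big)-\sigma_i^2\sum_tp_tq_t\Big|\le2c_0\max_t|p_t|\sum_t|q_{t+1}-q_t| .
$$
The coefficients of $A_i$ have maximum and total variation $O(T^{-1/2})$. Those of $J_i(u)$ have maximum and total variation $O((Th)^{-1/2})$, and absolute sum $O((Th)^{1/2})$. Consequently, uniformly in $i$,
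$$
\begin{gathered}
\operatorname EA_i^2=\sigma_i^2m(\vartheta)+o(1),\qquad \operatorname EA_iJ_i(u)=o(1),\\
\operatorname EJ_i(u)J_i(u')=\sigma_i^2\operatorname EW(u)W(u')+o(1).
\end{gathered}
$$
By (A2), the joint cumulant of $A_i,A_i,J_i(u),J_i(u')$ is $O(1/T)$. The limit covariance is therefore $4\beta^2(\vartheta)m(\vartheta)\bar\kappa^2=v^2$ times that of $W$. This proves (26).

*Step 2: the interval.* The quantity $(3\hat\kappa^2)^{1/4}$ is a weighted $\ell^4$ norm of the array $(Z_i(s_k))$. The deterministic part of the array has norm $o(1)$ by (13). For the random part, (A1) and (A2) give $\operatorname E\bar Z_i^4(s_k)=3\sigma_i^4m_k^2+O(1/T)$ uniformly. The contributions of the panels to the fourth power of its norm are independent and bounded in $L^{r/2}$, so the weak law of large numbers applies. By the triangle inequality, $\hat\kappa\to\bar\kappa$ in probability.

Since $\hat h/h\to1$ in probability, (26) now yields
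$$
F^\pm=\int_0^1F(\vartheta\pm\hat ht)\,dt\pm h\{W_N(\pm1)+qv\}+o_{\mathrm P}(h).
$$
The two integrals enclose $F(\vartheta)$, and $W(1)$ and $W(-1)$ are independent. This proves (i). Under (14), it also gives $F^+-F^-=O_{\mathrm P}(h)$.

*Step 3: the limit law.* We use the switch relation (Groeneboom and Jongbloed 2014). Fix $x\in\mathbb R$ and put $y_x=\Delta_\omega\{F(\vartheta)+xh\}$. Let $\vartheta+h\hat u$ be the smallest minimizer of $\int_0^s(\tilde H-y_x)$ over $s\in[0,1]$. The function $\hat H$ is the right derivative of the greatest convex minorant of $\int_0^s\tilde H$. Hence
$$
\hat H(s)<y_x\iff\vartheta+h\hat u>s .
$$
Moreover, $\hat u$ minimizes
$$
W_N(u)+\int_0^u\frac{F(\vartheta+ht)-F(\vartheta)}h\,dt-xu .
$$
By (14), the monotonicity of $F$ and (26), this process converges on compact intervals to $vW(u)+fu^2/2-xu$.

To see that $\hat u$ is tight, note that $\hat u>L$ implies
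$$
H(\vartheta+(L-1)h)-\hat H(\vartheta+Lh)\ge\Delta_\omega h\{f(L-1)-x-o(1)\}.
$$
By (24) with $j=\lfloor Th\rfloor+1$, the positive part of the left-hand side has $L^r$ norm $O(\Delta_\omega h)$, with a constant free of $L$. Hence $\limsup\operatorname P(\hat u>L)\to0$ as $L\to\infty$. The event $\hat u\le-L$ is handled by the other bound in (24).

The limit process has an almost surely unique minimizer. By Brownian scaling it is distributed as $x/f+(2v/f)^{2/3}U$, where $U$ has Chernoff's continuous and symmetric distribution. The argmax theorem (van der Vaart and Wellner 1996, Theorem 3.2.2) gives
$$
\operatorname P\big(\hat H(\vartheta)/\Delta_\omega-F(\vartheta)<xh\big)=\operatorname P(\hat u>0)\to\operatorname P\big((4v^2f)^{1/3}U<x\big).
$$
Replacing $\Delta_\omega$ by $\tilde\Delta$ changes the ratio by $o_{\mathrm P}(h)$. Finally, (14) forces $\min\{F(\vartheta),1-F(\vartheta)\}/h\to\infty$, so the truncation is inactive with probability tending to one. ∎

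**Proof of Theorem 6.** Let $\mathbf G$ have entries $g(s_k,s_l)$, so that $\mathbf C$ is the entrywise square $\mathbf G^{\circ2}$. By (4), summation by parts and $n_k\le1$,
$$
\mathbf x^\top\mathbf C^{-1}\mathbf x\ge T\sum_{k=0}^{T-1}(x_{k+1}-x_k)^2=\mathbf x^\top\mathbf G^{-1}\mathbf x .
$$
Thus $\mathbf G-\mathbf C$ is positive semidefinite. By the Schur product theorem, so is $\mathbf G^{\circ n}-\mathbf G^{\circ(n+1)}$ for every $n\ge1$. In particular, $\mathbf G^{\circ2j}\preceq\mathbf C$ for $j\ge1$.

The density (25) depends only on the centered panel, so it is also the density of that panel relative to its law under no change. Put
$$
\boldsymbol\psi=\mathbf p'-\mathbf p,\qquad \ell=\sum_kp_kL_{s_k},\qquad \Psi=\sum_k\psi_kL_{s_k}.
$$
In the rest of the proof, norms refer to $\operatorname E_0$. The Hermite expansion of (25) gives $\Psi=\sum_{j\ge1}\Psi_j$, where $\Psi_j$ lies in the Gaussian chaos of order $2j$ and
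$$
\|\Psi_j\|_2^2=\frac{a^{2j}}{(2j)!}\boldsymbol\psi^\top\mathbf G^{\circ2j}\boldsymbol\psi,\qquad
\Psi_1=\frac a2\sum_k\psi_k\{Z^2(s_k)-m_k\}.
$$
In particular, $\|\Psi_1\|_2^2=I/N$. Hypercontractivity gives $\|\Psi_j\|_4\le3^j\|\Psi_j\|_2$ (Janson 1997, Chap. 5). Summing over $j$, and expanding $\ell$ in the same way, we find
$$
\|\Psi_1\|_4=O(N^{-1/2}),\qquad\|\Psi-\Psi_1\|_4=O(aN^{-1/2}),\qquad\|\ell-1\|_4=O(a).
$$

The likelihood ratio of one panel is $1+\Gamma$ with $\Gamma=\Psi/\ell$. Since $\ell\ge e^{-1/8}$, Hölder's inequality gives, under $Q_{\mathbf p}$,
$$
\operatorname E\Gamma=0,\quad N\operatorname E\Gamma^2=I+O(a),\quad \operatorname E\Gamma^4=O(N^{-2}),\quad N\operatorname E(\Gamma-\Psi_1)^2=O(a^2).
$$
For the independent copies $\Gamma_i$, it follows that $\max_i|\Gamma_i|=o_{\mathrm P}(1)$ and $\sum_i\Gamma_i^2=I+o_{\mathrm P}(1)$. Therefore
$$
\sum_i\log(1+\Gamma_i)=\sum_i\Gamma_i-I/2+o_{\mathrm P}(1).
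$$
The sum $\sum_i\Gamma_i$ differs by $O_{\mathrm P}(a)$ from the centered sum of the $N$ copies of $\Psi_1$. Since $\operatorname E\mathbf z=\mathbf m+a\mathbf C\mathbf p$, that centered sum is the first term in (15). Lyapunov's theorem gives the normal limit. ∎

**Proof of Theorem 7.** Let $\mathbf Z_f$ be the CUSUM process of the factors. By (A3), it obeys the same $L^{2r}$ bounds as $\bar Z_i$. At $s=s_k$, the factors add three terms to (16):
$$
\frac1{\sqrt N}\sum_i\{\boldsymbol\lambda_i^\top\mathbf Z_f(s)\}^2,\qquad
\frac2{\sqrt N}\mathbf Z_f(s)^\top\sum_i\boldsymbol\lambda_i\bar Z_i(s),\qquad
-\frac2{\sqrt N}\sum_i\sqrt T\delta_i\,g(s,\vartheta_i)\boldsymbol\lambda_i^\top\mathbf Z_f(s).
$$
The first satisfies (21) with $B=\bar\lambda$, by Hölder's inequality. The second satisfies it with $B=(\bar\lambda/\sqrt N)^{1/2}\le1+\bar\lambda$, by Hölder's inequality and the Marcinkiewicz–Zygmund inequality in $L^{2r}$.

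For the third, $g(\cdot,\vartheta_i)$ is $1$-Lipschitz and bounded by $m$. The Cauchy–Schwarz inequality gives $N^{-1/2}\sum_i\sqrt T|\delta_i|\|\boldsymbol\lambda_i\|\le(\Delta\bar\lambda)^{1/2}$, so (21) holds with $B=(\Delta\bar\lambda)^{1/2}$.

The proof of Theorem 3 uses $\mathbf x$ only through (21). It therefore applies with these three terms included in $\mathbf x$ and with the new value of $\varepsilon$. ∎
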